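\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\spt}{\mathrm{spt}}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[2]{\smallskip\par\noindent\emph{Step #1: #2.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Regularization can increase sample complexity]{Regularization can increase the sample complexity of optimal transport with radial cost}
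\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much a divergence penalty can increase the sample complexity of the optimal transport cost for $c(x,y)=|x-y|^p$, $p\ge1$. For $d\ge7$ we construct fixed singular marginals with compact support in $\R^d$ whose empirical unregularized cost converges at rate $n^{-1/2}$, while the empirical entropic cost has error at least of order $n^{-2/(d-2)}$ for a suitable regularization parameter $\eps=\eps_n$. We also consider all marginals on unit balls of arbitrary dimension whose unregularized error is at most $n^{-1/s}$ for every $n$, where $s\ge2$. The worst error over these marginals and over $\eps\in(0,1]$ has exact order $\log\log n/\log n$ for the logarithmic entropy and $n^{-1/(s+1/(\alpha-1))}$ for the polynomial $\alpha$-divergence, $\alpha>1$. No estimator improves these two rates by more than a logarithmic factor. For polynomial divergences we obtain the exact order of the empirical error for each $n$ and $\eps\in(0,1]$.
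\end{abstract}

\maketitle

\section{Introduction}

Consider two independent i.i.d.\ samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ with laws $\mu$ and $\nu$ on $\R^d$, and their empirical measures $\mu_n$ and $\nu_n$. Given a cost $c$, a convex function $\varphi$ and $\eps>0$, the \emph{regularized optimal transport} cost is
\begin{equation}\tag{ROT}
\cC_\eps(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps D_\varphi(\pi|\mu\otimes\nu).
\end{equation}
The infimum runs over the couplings of $\mu$ and $\nu$, and $D_\varphi(\pi|\pi')$ equals $\int\varphi(d\pi/d\pi')\,d\pi'$ if $\pi\ll\pi'$ and $+\infty$ otherwise. Omitting the penalty gives the unregularized cost $\cC_0$. The choice $\varphi(x)=x\log x$ gives \emph{entropic optimal transport} (EOT), and $\varphi(x)=(x^2-1)/2$ gives \emph{quadratically regularized optimal transport} (QOT). We study the error
\[
\cE_n(\eps):=\E\big[|\cC_\eps(\mu_n,\nu_n)-\cC_\eps(\mu,\nu)|\big],\qquad\eps\ge0.
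\]

Han and Wiesel \cite{HW25}, extending work of Stromme \cite{Str23}, bound $\cE_n(\eps)$ for locally Lipschitz radial costs and marginals with exponential tails. For a Lipschitz cost, compact supports and $\eps\in(0,1]$, their estimate takes the form
\begin{equation}\label{eq:HW}
\cE_n(\eps)\le\frac{C}{\sqrt n}\sqrt{\mathcal N(\spt(\mu),\eps/C)\wedge\mathcal N(\spt(\nu),\eps/C)},
\end{equation}
where $\mathcal N$ is the covering number. The right-hand side measures the size of the supports, which can be large even when the transport problem is easy. Since the penalty is meant to make estimation easier, it is natural to try to replace the covering numbers by the difficulty of the unregularized problem. In particular, one may hope that $\cE_n(0)=O(n^{-1/2})$ implies $\cE_n(\eps)=O(n^{-1/2})$ uniformly in $\eps$.

We show that this implication is false, and we find the best statement that can replace it. Suppose that $\cE_n(0)\le n^{-1/s}$ for all $n$, where $s\ge2$, and that the cost is $|x-y|^p$ on a unit ball of arbitrary dimension. Theorem~\ref{thm:main} shows that, in the worst case over the marginals and over $\eps\in(0,1]$, the polynomial divergence of order $\alpha$ raises $s$ by exactly $1/(\alpha-1)$. For the entropy no polynomial rate survives, and the worst error has order $\log\log n/\log n$. Theorem~\ref{thm:fixed} shows that the entropy can also create a curse of dimensionality for one fixed pair of marginals in a fixed dimension. For that pair $\cE_n(0)=O(n^{-1/2})$, and yet the power of $1/\eps$ in any bound like \eqref{eq:HW} must grow linearly with $d$.

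The unfavorable values of $\eps$ tend to zero with $n$, so there is no conflict with the parametric rate for fixed $\eps$. The marginals in our main examples have atoms and admit several unregularized optimal plans. We do not claim that the phenomenon occurs for smooth densities.

\subsection{Related work}

Parametric rates for EOT with fixed $\eps$ were proved in \cite{GCB19,MN19}, and with dimension-free constants in \cite{RS25}. Other divergences are treated in \cite{BEZ25,GEN25,HW25,YZ25}. Gonz\'alez-Sanz, Nutz and Stromme \cite{GNS26} improve the dependence on $\eps$ in \eqref{eq:HW} for polynomial divergences, and observe that these are less sensitive to the dimension than the entropy. Groppe and Hundrieser \cite{GH24} show that the unregularized rates of \cite{HSM24}, which depend on the smaller of the two intrinsic dimensions, hold for EOT uniformly in $\eps\le1$. Thus the entropy does no harm to these worst-case rates. Our question is different, as it compares the two problems for the same marginals.

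The closest lower bounds are due to Leung, Okada and Wong \cite{LOW26}. For EOT with cost $|x-y|^p$ on $[0,1]^d$, $q=p\wedge2$ and $d>2q$, they identify the minimax rate over all marginals as $n^{-q/d}\wedge n^{-1/2}\eps^{1-d/(2q)}$, up to logarithms. Their marginals also give the lower bound for $\eps=0$, for which see \cite{NR22,MN24}, so the difficulty is inherited from the unregularized problem. In our examples it is caused by the penalty. We know of no earlier example of this kind, and of no earlier sharp bound on $\cE_n(\eps)$ in terms of the rate at $\eps=0$.

Several tools are borrowed. That the entropic cost of a matching is proportional to its dimension times $\eps\log(1/\eps)$ is well known \cite{CPT23,EN24}, and we use the block couplings of \cite{CDPS17} to bound it. Our minimax bounds use the reduction to uniformity testing from \cite{NR22}. Cubes of nearly optimal potentials, as in Lemma~\ref{lem:finite-dual}, also underlie \cite{LOW26}. Our upper bound starts from the concavity argument of \cite{Str23}.

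\subsection{Notation}

We write $P(f)=\int f\,dP$, $(f\oplus g)(x,y)=f(x)+g(y)$ and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The conjugate of $\varphi$ is $\psi(y)=\sup_{x\ge0}\{xy-\varphi(x)\}$, and
\[
\cB_n(\eps):=\E[\cC_\eps(\mu_n,\nu_n)]-\cC_\eps(\mu,\nu)
\]
is the bias. The letter $C$ stands for a positive constant whose value may change. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants never depend on $n$ or $\eps$. An \emph{estimator} $\widehat T$ is a measurable function of the two samples, and may depend on $d$ and $\eps$.

\section{Main results}

We work throughout with the two families of divergences that serve as the examples in \cite{HW25}.

\begin{assumption}\label{ass:phi}
Either $\varphi(x)=x\log x$, in which case we set $\alpha=1$, or $\varphi(x)=(x^\alpha-1)/\alpha$ for some $\alpha>1$, in which case we set $\kappa:=1/(\alpha-1)$.
\end{assumption}

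\noindent Then $\psi'(y)=e^{y-1}$ or $\psi'(y)=y_+^\kappa$, respectively. The number $\kappa$ is the constant called $C_\psi$ in \cite{HW25}.

\begin{definition}
For $p\ge1$ and $s\ge2$, let $\cM_{p,s}$ consist of all pairs $(\mu,\nu)$ of probability measures on the closed unit ball of $\R^d$, with $d$ arbitrary, that satisfy
\[
\cE_m(0)\le m^{-1/s}\quad\text{for all }m\ge1
\]
for the cost $|x-y|^p$. For $\eps\in(0,1]$ and $x\ge3$, set
\[
\Delta_\eps:=\begin{cases}\eps^{\kappa/(s+\kappa)},&\alpha>1,\\ \eps\log(e/\eps),&\alpha=1,\end{cases}
\qquad
R(x):=\begin{cases}x^{-1/(s+\kappa)},&\alpha>1,\\ \log\log x/\log x,&\alpha=1.\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $p\ge1$, $s\ge2$ and $c(x,y)=|x-y|^p$. The following hold with constants depending only on $\alpha,p,s$.
\begin{enumerate}[(i)]
\item If $\alpha>1$, then for all $\eps\in(0,1]$ and $n\ge1$,
\[
\sup_{\cM_{p,s}}\cE_n(\eps)\asymp\big(n^{-1/s}+\Delta_\eps\big)\Big(1\wedge\frac1{\sqrt{n\eps^\kappa}}\Big).
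\]
\item If $\alpha=1$, then $\sup_{\cM_{p,s}}\cE_n(\eps)\asymp n^{-1/s}+\Delta_\eps$ for all $\eps\in(0,1]$ and $n\le e^{1/(256\eps)}$.
\item In both cases, $\sup_{\eps\in(0,1]}\sup_{\cM_{p,s}}\cE_n(\eps)\asymp R(n)$ for all $n\ge3$.
\item In both cases, for all sufficiently large $n$,
\[
\sup_{\eps\in(0,1]}\ \inf_{\widehat T}\ \sup_{\cM_{p,s}}\E\big[|\widehat T-\cC_\eps(\mu,\nu)|\big]\gtrsim R(n\log n).
\]
\end{enumerate}
\end{theorem}

The upper bounds hold for every continuous cost on compact sets; see Corollary~\ref{cor:upper}. In the lower bounds, the marginals and the dimension vary with $n$ and $\eps$. Our second theorem keeps them fixed.

\begin{assumption}\label{ass:cost}
One of the following holds.
\begin{enumerate}[(a)]
\item $d\ge7$ and $c(x,y)=|x-y|^p$ for some $p\ge1$. We set $k=d-2$ and $q=2$.
\item $d\ge3$ and $c(x,y)=h(|x-y|)$ for the $1$-Lipschitz function $h(t)=\mathrm{dist}(t,\{0\}\cup[0.9,1.1])$. We set $k=d$ and $q=1$.
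\end{enumerate}
\end{assumption}

\noindent Both costs are covered by \cite{HW25}. The restrictions on $d$ ensure that $q/k<1/2$.

\begin{theorem}\label{thm:fixed}
Let $\alpha=1$ and let Assumption~\ref{ass:cost} hold. There are a family $\mathcal F$ of pairs of probability measures on a compact subset of $\R^d$, and a pair $(\mu^*,\nu^*)\in\mathcal F$ with $k$-dimensional supports, for which the following hold with constants depending only on $d$ and $c$.
\begin{enumerate}[(i)]
\item Every pair in $\mathcal F$ satisfies $\cE_n(0)\lesssim n^{-1/2}$ for all $n\ge1$.
\item The pair $(\mu^*,\nu^*)$ satisfies $\cE_n(\eps)\gtrsim\Delta_\eps$ whenever $0<\eps\le1/C$ and $n\le\Delta_\eps^{-k/q}/C$. In particular,
\[
\sup_{\eps\in(0,1]}\cE_n(\eps)\gtrsim n^{-q/k}\quad\text{for all }n\ge1.
\]
\item For all sufficiently large $n$,
\[
\sup_{\eps\in(0,1]}\ \inf_{\widehat T}\ \sup_{\mathcal F}\E\big[|\widehat T-\cC_\eps(\mu,\nu)|\big]\gtrsim(n\log n)^{-q/k}.
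\]
\end{enumerate}
In case (a), the same family and the same pair work for every $p$.
\end{theorem}

Both constructions have two competing optimal plans. The first uses $\ell$ simple matchings, each with density about $N$ relative to $\mu\otimes\nu$. The second uses a single complicated matching with density about $M$. The unregularized problem is easy because the samples can imitate the first plan. The penalty, however, adds up over the matchings, so it favors the second plan as long as
\[
\varphi'(M)\ll\ell\,\varphi'(N).
\]
Roughly, this allows $M=\ell^\kappa N$ for a polynomial divergence and $M=N^\ell$ for the entropy. The samples cannot imitate the second plan until $n$ is of order $M$.

\smallskip
\textbf{Structure of the article.} Section~\ref{sec:examples} draws some consequences, and Section~\ref{sec:prelim} lists the tools. Section~\ref{sec:upper} states the upper bound and Section~\ref{sec:lower} describes the two constructions. These are combined in Section~\ref{sec:main} to prove the theorems. The other proofs are in Section~\ref{sec:aux} and Appendix~\ref{sec:tails}.

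\subsection{Examples and discussion of Theorems~\ref{thm:main} and~\ref{thm:fixed}}\label{sec:examples}

We begin with the consequence for \eqref{eq:HW}.

\begin{corollary}[Powers of $\eps$]
Suppose that the pair $(\mu^*,\nu^*)$ of Theorem~\ref{thm:fixed} satisfies $\cE_n(\eps)\le C\eps^{-\theta}n^{-1/2}\log(n/\eps)^C$ for all $n\ge2$ and $\eps\in(0,1]$. Then $\theta\ge k/(2q)-1$.
\end{corollary}

\begin{proof}
Take the largest $n$ allowed in Theorem~\ref{thm:fixed}(ii) and let $\eps\to0$.
\end{proof}

In case (b), the bound \eqref{eq:HW} has $\theta=d/2$. It can therefore be improved by at most one power of $\eps$, even if the unregularized rate is known to be parametric. Moreover, $n^{-2/k}$ and $n^{-1/k}$ are the upper bounds of \cite{GH24} for smooth and Lipschitz costs in intrinsic dimension $k$. In this sense the entropy turns the parametric rate into the slowest rate that the supports permit.

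\begin{example}[QOT]
Let $\alpha=s=2$. By Theorem~\ref{thm:main}(i),
\[
\sup_{\cM_{p,2}}\cE_n(\eps)\asymp
\begin{cases}
n^{-1/2},&n\le\eps^{-2/3},\\
\eps^{1/3},&\eps^{-2/3}\le n\le\eps^{-1},\\
\eps^{-1/6}n^{-1/2},&n\ge\eps^{-1}.
\end{cases}
\]
The maximum over $\eps$ has order $n^{-1/3}$. By Corollary~\ref{cor:upper}, the QOT error of the pair $(\mu^*,\nu^*)$ is also $O(n^{-1/3})$ uniformly in $\eps\in(0,1]$. In case (a) with $d\ge9$, its EOT error is not.
\end{example}

For polynomial divergences, the covering numbers can be removed in the unbounded setting of \cite{HW25} as well.

\begin{corollary}[Exponential tails]\label{cor:tails}
Let $\alpha>1$, and let $c$ be continuous with $0\le c(x,y)\le C_p|x-y|^p$. Suppose that, for some $a,b>0$ and all $r>0$, both marginals give mass at most $2e^{-br^a}$ to $\{|x|\ge r\}$. If $s\ge2$ and $\cE_m(0)\le Am^{-1/s}$ for all $m$, then
\[
\sup_{\eps\in(0,1]}\cE_n(\eps)\le C(\log n)^{p/a}\,n^{-1/(s+\kappa)}\quad\text{for all }n\ge3,
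\]
where $C$ depends only on $\alpha,s,A,p,C_p,a,b$.
\end{corollary}

\begin{proof}
See Appendix~\ref{sec:tails}.
\end{proof}

\section{Preliminary results}\label{sec:prelim}

Until the appendix, all measures have compact support and $c$ is continuous. Bounds on $c$ refer to the product of the supports. The lemmas that are not quoted from the literature are proved in Section~\ref{sec:aux}.

\subsection{Regularized optimal transport}

\begin{lemma}[{Duality, \cite[Proposition 2.3]{GNS26}}]\label{lem:dual}
For $\eps>0$ and probability measures $P,Q$,
\begin{equation}\label{eq:dual}
\cC_\eps(P,Q)=\max_{f,g}\ P(f)+Q(g)-\eps\int\psi\Big(\frac{f\oplus g-c}{\eps}\Big)\,d(P\otimes Q),
\end{equation}
where $f,g$ are bounded and measurable. There is a maximizer for which $\rho:=\psi'((f\oplus g-c)/\eps)$ is the density of the optimal coupling and $Q(\rho(x,\cdot))=P(\rho(\cdot,y))=1$ for all $x\in\spt(P)$ and $y\in\spt(Q)$.
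\end{lemma}

\begin{lemma}\label{lem:bounded}
If $0\le c\le2$ and $\eps\le1$, then this maximizer can be chosen with $|f|,|g|\le5$ and $\rho\le\psi'(5/\eps)$.
\end{lemma}

The next lemma is the shadow argument of Eckstein and Nutz \cite{EN22}. It does not need compact supports.

\begin{lemma}[Stability]\label{lem:stable}
Let $c\ge0$, $\gamma\in\Pi(P,P')$ and $\gamma'\in\Pi(Q,Q')$. Suppose that $|c(x,y)-c(x',y')|\le\omega(x,x')+\omega'(y,y')$ for all $(x,x')$ and $(y,y')$ in sets of full $\gamma$- and $\gamma'$-measure. If the two costs below are finite, then for every $\eps\ge0$,
\[
|\cC_\eps(P,Q)-\cC_\eps(P',Q')|\le\gamma(\omega)+\gamma'(\omega').
\]
In particular, if $0\le c\le1$, then $\cC_\eps$ is $1$-Lipschitz in each marginal with respect to $\TV$.
\end{lemma}

\subsection{Bias}

\begin{lemma}\label{lem:bias}
For $\eps\ge0$ and $1\le N\le n$,
\begin{equation}\label{eq:chain}
\cC_\eps(\mu,\nu)\le\E[\cC_\eps(\mu_n,\nu_n)]\le\E[\cC_\eps(\mu_N,\nu_N)]\le\E[\cC_0(\mu_N,\nu_N)]+\eps\varphi'(N).
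\end{equation}
Moreover $\cB_n(\eps)\le\cE_n(\eps)$, and $\cE_n(\eps)\le\cB_n(\eps)+n^{-1/2}$ if $0\le c\le1$.
\end{lemma}

The last term in \eqref{eq:chain} explains the definition of $\Delta_\eps$: a direct computation gives
\begin{equation}\label{eq:Delta}
\eps\varphi'(4\Delta_\eps^{-s})\lesssim\Delta_\eps\le1,\qquad\eps\in(0,1].
\end{equation}
For the entropy we also use an explicit form of the dimension-free bound of \cite{RS25}.

\begin{lemma}[{\cite[Corollary 3.2]{GNS26}}]\label{lem:RS}
If $\alpha=1$, $0\le c\le1$ and $\eps\in(0,1]$, then $\cB_n(\eps)\le17e^{6/\eps}n^{-1/2}$.
\end{lemma}

\subsection{Reduction to testing}

Let $\bar\sigma$ be the uniform distribution on a set of $K$ points. We use the following result of Niles-Weed and Rigollet \cite[Proposition 10]{NR22}, which builds on \cite{VV11}. For each $\delta\in(0,1/10]$ and all large $m$, there is $K\le C\delta^{-1}m\log m$ such that every test between
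\begin{equation}\label{eq:test}
\TV(\sigma,\bar\sigma)\le\delta\qquad\text{and}\qquad\TV(\sigma,\bar\sigma)\ge1/4,
\end{equation}
based on $m$ samples from $\sigma$, has worst-case error probabilities summing to at least $0.9$.

\begin{lemma}\label{lem:test}
For $\delta\in(0,1/10]$ there is $C_\delta$ such that, whenever $w\in(0,1]$ and $wn\ge C_\delta$, some integer $K\le C_\delta wn\log n$ has the following property. Fix probability measures $\mu',\nu$ and a set of $K$ points. For distributions $\sigma$ on this set, put $\mu^\sigma=(1-w)\mu'+w\sigma$. Suppose that all values of $\cC_\eps(\mu^\sigma,\nu)$ under the second hypothesis in \eqref{eq:test} exceed all values under the first by at least $\Gamma>0$. Then
\[
\inf_{\widehat T}\sup_\sigma\E\big[|\widehat T-\cC_\eps(\mu^\sigma,\nu)|\big]\ge\Gamma/6.
\]
\end{lemma}

\subsection{Embedding of finite problems}

\begin{lemma}\label{lem:embed}
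Let $I$ be a finite set, let $\xi_i,\zeta_i\in[0,1]$ for $i\in I$, and put
\begin{equation}\label{eq:cost}
c(i,j):=(\xi_i-\zeta_j)_+\one_{\{i\ne j\}}.
\end{equation}
For every $p\ge1$ there are distinct unit vectors $x_i,y_j\in\R^{2|I|}$ with $|x_i-y_j|^p=2^{p/2}+c(i,j)/16$ for all $i,j\in I$.
\end{lemma}

If $P',Q'$ are the images of measures $P,Q$ on $I$ under $i\mapsto x_i$ and $j\mapsto y_j$, then
\begin{equation}\label{eq:embed}
\cC_{\eps/16}(P',Q')=2^{p/2}+\tfrac1{16}\,\cC_\eps(P,Q),\qquad\eps\ge0,
\end{equation}
with the cost $|x-y|^p$ on the left and the cost \eqref{eq:cost} on the right.

\section{Bounding $\cE_n(\eps)$ by the unregularized error}\label{sec:upper}

Since $\cC_\eps\ge\cC_0$, Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:crude}
\cB_n(\eps)\le\cB_N(0)+\eps\varphi'(N),\qquad N\le n.
\end{equation}
For polynomial divergences, this bound improves by a parametric factor once $n$ exceeds $\eps^{-\kappa}$.

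\begin{proposition}\label{prop:key}
Let $\alpha>1$, $0\le c\le1$, $\eps\in(0,1]$ and $M:=\eps^{-\kappa}$. For all integers $N,n$ with $1\le N\le M\le n$,
\[
\cB_n(\eps)\le C\sqrt{\frac Mn}\,\Big(\cB_{\lceil N/4\rceil}(0)+N^{-1/2}+\eps N^{1/\kappa}\Big),
\]
where $C$ depends only on $\alpha$.
\end{proposition}

As in \cite{Str23}, the proof evaluates the optimal population density on the samples, which produces a plan with slightly wrong marginals. We do not estimate this defect in a norm. We show instead that, after magnification by $\sqrt{n/M}$, it is essentially dominated in convex order by the effect of discarding half of a sample of size $N$. The unregularized bias controls that effect.

\begin{corollary}\label{cor:upper}
Let $0\le c\le1$, $A\ge1$ and $s\ge2$, and suppose that $\cE_m(0)\le Am^{-1/s}$ for all $m\le n$. Then for all $\eps\in(0,1]$,
\begin{align}
\cE_n(\eps)&\le CA\,(n^{-1/s}+\Delta_\eps),\label{eq:up1}\\
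\cE_n(\eps)&\le CA\,\Delta_\eps(n\eps^\kappa)^{-1/2}&&\text{if }\alpha>1\text{ and }n\ge\eps^{-\kappa},\label{eq:up2}\\
\cE_n(\eps)&\le CA\,R(n)&&\text{if }n\ge3,\label{eq:up3}
\end{align}
where $C$ depends only on $\alpha$ and $s$.
\end{corollary}

\section{Bounding $\cE_n(\eps)$ from below}\label{sec:lower}

\subsection{A finite model}\label{sec:finite}

Fix integers $\ell\ge2$ and $K\ge1$, and set $K_0:=\lceil12\ell^{s-1}\rceil$ and $w:=1/(2\ell+2)$. Let $I$ be the disjoint union of the groups in the following table. We equip $I$ with the cost \eqref{eq:cost} and with the probability measure $\lambda$ that is uniform within each group.
\[
\begin{array}{l|cccc}
\text{group}&\text{size}&\text{total mass}&\xi&\zeta\\\hline
I_a,\ 1\le a\le\ell&K_0&2w&a/\ell&(a-1)/\ell\\
H&K&w&1&0\\
\{*\}&1&w&0&1
\end{array}
\]
One can think of transport on $[0,1]$ in which only moves to the left are charged, and each label $i$ offers a free shortcut from $\xi_i$ to $\zeta_i$. The interval can be crossed by $\ell$ short steps through the groups $I_a$, or by one long step through $H$.

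For a distribution $\sigma$ on $H$, let $\lambda^\sigma$ equal $w\sigma$ on $H$ and $\lambda$ elsewhere. Thus $\lambda^{\bar\sigma}=\lambda$.

\begin{lemma}\label{lem:finite-zero}
Every pair $(\lambda^\sigma,\lambda)$ satisfies $\cE_m(0)\le16m^{-1/s}$ for all $m\ge1$.
\end{lemma}

\begin{lemma}\label{lem:finite-dual}
For every sufficiently small $\eps$, depending on $\alpha$ and $s$, one can choose $\ell$ so that $w\asymp\Delta_\eps$ and the following holds whenever $K\le w\psi'(1/(16\eps))$. There is $F:I\times I\to\R$ such that $\int F\,d(\lambda^\sigma\otimes\lambda)\ge\cC_\eps(\lambda,\lambda)$ for all $\sigma$, and
\begin{equation}\label{eq:finite-dual}
\cC_\eps(P,Q)\ge\int F\,d(P\otimes Q)+\frac1{16}\sum_{i\in H}\big(P(i)-Q(i)\big)_+-\eps\one_{\{\alpha=1\}}
\end{equation}
for all probability measures $P,Q$ on $I$.
\end{lemma}

\subsection{A model in fixed dimension}\label{sec:cycle}

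Let $\alpha=1$, let Assumption~\ref{ass:cost} hold, and set $\ell:=8k+1$. List in cyclic order the integer points on the boundary of the rectangle $[0,3\ell+3]\times[0,2]$, placed in the plane spanned by $e_1,e_2\in\R^d$. For each
\[
z\in\{2\}\cup\{4,7,\dots,3\ell+1\},
\]
replace the point $ze_1$ by two consecutive sets, as follows.
\begin{enumerate}[(a)]
\item Use $(z-\frac12)e_1+S_z$ and $(z+\frac12)e_1+S_z$. Here $S_2$ is the sphere $\{u\perp e_1:|u|=\sqrt3/2\}$, and for $z\ne2$ the set $S_z$ is a great circle of $S_2$.
\item Use two copies of $ze_1+S_z$. Here $S_2$ is the closed ball of radius $1/20$ about the origin, and for $z\ne2$ the set $S_z$ is a circle with the same center and radius.
\end{enumerate}
We obtain a cycle of $2L:=7\ell+11$ sets, an even number. Label them $V_1,\dots,V_{2L}$, with indices modulo $2L$, starting with the two sets at $z=2$ and moving in the direction $e_1$. Sets whose indices have the same parity are disjoint. Let $\Omega$ be the union of the odd sets and $\Omega'$ the union of the even sets.

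We call $(V_i,V_{i+1})$ \emph{link $i$}. A link is \emph{rigid} if its two sets replace the same point, and \emph{free} otherwise. The rigid links are link $1$, whose sets have dimension $k$, and the links $4,8,\dots,4\ell$, whose sets are circles. In case (a) we subtract $1$ from $c$, which affects no estimation error.

\begin{lemma}\label{lem:geometry}
On a free link, $c=0$. On a rigid link $i$, we have $V_{i+1}=V_i+e$ and $c(x,x'+e)\asymp|x-x'|^q$ for $x,x'\in V_i$, where $e=e_1$ in case (a) and $e=0$ in case (b). If $i,j$ have different parity and are not adjacent, then $c\ge1/C$ on $V_i\times V_j$.
\end{lemma}

Let $\lambda_i$ be the uniform distribution on $V_i$, and define
\[
\mu^*:=\frac1L\sum_{i\text{ odd}}\lambda_i,\qquad\nu^*:=\frac1L\sum_{i\text{ even}}\lambda_i.
\]
For a distribution $\sigma$ on $V_1$, obtain $\mu^\sigma$ from $\mu^*$ by replacing $\lambda_1$ with $\sigma$. Obtain $\nu^\sigma$ from $\nu^*$ by replacing $\lambda_2$ with the translate of $\sigma$ by $e$. Let $\mathcal F$ be the family of all pairs $(\mu^\sigma,\nu^{\sigma'})$.

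\begin{lemma}\label{lem:cycle-zero}
Every pair in $\mathcal F$ satisfies $\cE_n(0)\lesssim n^{-1/2}$.
\end{lemma}

In the next two lemmas $\eps$ is sufficiently small, and $\tau:=q^{-1}\eps\log(1/\eps)\asymp\Delta_\eps$.

\begin{lemma}\label{lem:cycle-primal}
For all $\sigma,\sigma'$ we have $\cC_\eps(\mu^\sigma,\nu^{\sigma'})\le\big(k+\ell\,\TV(\sigma,\sigma')\big)\tau/L+C\eps$.
\end{lemma}

\begin{lemma}\label{lem:cycle-dual}
There is a bounded measurable $F:\Omega\times\Omega'\to\R$ with $\int F\,d(\mu^\sigma\otimes\nu^{\sigma'})\ge\ell\tau/L-C\eps$ for all $\sigma,\sigma'$ and with the following property. If $S\subseteq V_1$ and $T\subseteq V_2$ are Borel sets with $c\ge\ell\tau$ on $S\times T$, then
\begin{equation}\label{eq:cycle-dual}
\cC_\eps(P,Q)\ge\int F\,d(P\otimes Q)-\ell\tau\big[P(V_1\setminus S)+Q(V_2\setminus T)\big]
\end{equation}
for all probability measures $P$ on $\Omega$ and $Q$ on $\Omega'$.
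\end{lemma}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fixed}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds in (i)--(iii) follow from Corollary~\ref{cor:upper}, applied to $2^{-p}c$ and $2^{-p}\eps$. We prove the lower bounds.

\step{1}{Reductions}
The pair $\mu=\frac12(\delta_0+\delta_{e_1})$, $\nu=\delta_0$ lies in $\cM_{p,s}$ and has $\cE_n(\eps)=\E|\mu_n(\{e_1\})-\frac12|\asymp n^{-1/2}$. This proves (i) and (ii) when $\eps$ is bounded away from zero; in (ii), $n$ is then bounded. We may therefore take $\eps$ small.

By \eqref{eq:embed}, a finite problem with cost \eqref{eq:cost} and $\cE_m(0)\le16m^{-1/s}$ for all $m$ yields a pair in $\cM_{p,s}$, with $\eps$ and all errors divided by $16$. It suffices to prove the lower bounds for such problems. After this rescaling, the range in (ii) is $n\le e^{1/(16\eps)}$.

\step{2}{The term $\Delta_\eps$}
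Take $\mu=\nu=\lambda$ from Section~\ref{sec:finite}, with $\ell$ as in Lemma~\ref{lem:finite-dual} and $K=\lfloor w\psi'(1/(16\eps))\rfloor$. Since $w\psi'(1/(16\eps))\to\infty$ as $\eps\to0$, we have $K/w\asymp\psi'(1/(16\eps))$.

For $i\in H$, the variable $Z=n(\mu_n(i)-\nu_n(i))$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its variance $v$ is at least $nw/K$, and $\E Z^4\le v+3v^2$. By H\"older's inequality,
\[
\E Z_+=\tfrac12\E|Z|\ge\frac{v^{3/2}}{2(v+3v^2)^{1/2}}\ge\tfrac14(v\wedge\sqrt v).
\]
Apply \eqref{eq:finite-dual} to $(\mu_n,\nu_n)$ and take expectations. This gives
\[
\cB_n(\eps)\ge\frac w{64}\Big(1\wedge\sqrt{\frac K{wn}}\Big)-\eps\one_{\{\alpha=1\}}.
\]
For $\alpha>1$ the right-hand side has order $\Delta_\eps(1\wedge(n\eps^\kappa)^{-1/2})$. For $\alpha=1$ and $n\le e^{1/(16\eps)}$ it has order $\Delta_\eps$, because $\eps=o(\Delta_\eps)$. With Lemma~\ref{lem:finite-zero}, this proves (i) and (ii) when $n^{-1/s}\le C_1\Delta_\eps$, for any fixed $C_1$.

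\step{3}{The term $n^{-1/s}$}
Let $n^{-1/s}>C_1\Delta_\eps$, where $C_1\ge1$. Take $\mu=\nu$ uniform on $N=4n$ labels, with $\xi_i=N^{-1/s}$ and $\zeta_i=0$. Then $\cC_0=N^{-1/s}\,\TV$, so
\[
\cE_m(0)\le N^{-1/s}\big(1\wedge\sqrt{N/m}\big)\le m^{-1/s}\quad\text{for all }m.
\]
As $\nu_n$ charges at most a quarter of the labels, $\E[\TV(\mu_n,\nu_n)]\ge3/4$. The identity coupling gives $\cC_\eps(\mu,\nu)\le\eps\varphi'(N)$. By \eqref{eq:Delta},
\[
\cB_n(\eps)\ge\tfrac34(4n)^{-1/s}-C\Delta_\eps,
\]
which has order $n^{-1/s}$ if $C_1$ is large. This completes (i) and (ii). The lower bound in (iii) follows from (i) with $\eps=n^{-1/\kappa}$ and from (ii) with $\eps=1/(256\log n)$.

\step{4}{Arbitrary estimators}
Let $\delta=1/128$, define $\eps$ by $\psi'(1/(16\eps))=C_\delta n\log n$, and choose $\ell$ by Lemma~\ref{lem:finite-dual}. Then $w\asymp R(n\log n)$ and $wn\to\infty$. The integer $K$ from Lemma~\ref{lem:test} satisfies the condition in Lemma~\ref{lem:finite-dual}. That lemma and Lemma~\ref{lem:stable} give
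\[
\frac w{16}\TV(\sigma,\bar\sigma)-\eps\one_{\{\alpha=1\}}\le\cC_\eps(\lambda^\sigma,\lambda)-\cC_\eps(\lambda,\lambda)\le w\,\TV(\sigma,\bar\sigma).
\]
For large $n$, Lemma~\ref{lem:test} thus applies with $\Gamma=w/256$. Lemma~\ref{lem:finite-zero} holds for every $\sigma$, and the embedding does not depend on $\sigma$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We use the construction of Section~\ref{sec:cycle}, which does not involve $p$. Part (i) is Lemma~\ref{lem:cycle-zero}.

For (ii), let $T=\spt(\nu_n)\cap V_2$ and $S=\{x\in V_1:c(x,y)\ge\ell\tau\text{ for all }y\in T\}$. Then $\nu_n(V_2\setminus T)=0$. A ball of radius $r$ has $\lambda_1$-measure at most $Cr^k$, so Lemma~\ref{lem:geometry} and a union bound give $\E[\mu_n(V_1\setminus S)]\le Cn\tau^{k/q}$. Take expectations in \eqref{eq:cycle-dual} and subtract the bound of Lemma~\ref{lem:cycle-primal} with $\sigma=\sigma'=\lambda_1$. The result is
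\[
\cB_n(\eps)\ge\frac{(\ell-k)\tau}L-Cn\tau^{1+k/q}-C\eps.
\]
This is at least $\tau/L$ when $\eps$ and $n\tau^{k/q}$ are small. The second claim in (ii) follows by taking $\tau$ to be a small multiple of $n^{-q/k}$.

For (iii), take $K\lesssim n\log n$ from Lemma~\ref{lem:test} with $\delta=1/10$ and $w=1/L$. Choose a set $H\subseteq V_1$ of $K$ points with mutual distances at least $K^{-1/k}/C$. Choose $\eps$ so that $\tau$ is a sufficiently small multiple of $(n\log n)^{-q/k}$. Then $c(x,x'+e)\ge\ell\tau$ for distinct $x,x'\in H$.

For $\sigma$ on $H$, apply \eqref{eq:cycle-dual} to $(\mu^\sigma,\nu^{\bar\sigma})$ with $S=\{x\in H:\sigma(x)>\bar\sigma(x)\}$ and $T=(H\setminus S)+e$. The bracket equals $(1-\TV(\sigma,\bar\sigma))/L$. Together with Lemma~\ref{lem:cycle-primal}, this yields
\[
-C\eps\le\cC_\eps(\mu^\sigma,\nu^{\bar\sigma})-\frac{\ell\tau}L\TV(\sigma,\bar\sigma)\le\frac{k\tau}L+C\eps.
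\]
Since $\ell/4-\ell/10-k\ge k/5$, Lemma~\ref{lem:test} applies for large $n$ with $\Gamma\asymp\tau$.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

\subsection{Remaining proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
If $g(y)>g(y')+2$, then $\rho(\cdot,y)\ge\rho(\cdot,y')$, with strict inequality where $\rho(\cdot,y')>0$. This contradicts the marginal equations, so $g$ has oscillation at most $2$. Since $\psi'(1)=1$, the marginal equations also show that for each $x$ the function $f(x)+g-c(x,\cdot)$ takes a value at most $\eps$ and a value at least $\eps$. Hence $-2\le f\oplus g\le5$, which bounds $\rho$. Finally, shift $f$ and $g$ by opposite constants so that $g$ vanishes at some point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Disintegrate $\gamma$ and $\gamma'$ into Markov kernels, and apply these independently to the two coordinates of $\pi\in\Pi(P,Q)$. The result belongs to $\Pi(P',Q')$, and its transport cost is at most $\int c\,d\pi+\gamma(\omega)+\gamma'(\omega')$. The same operation maps $P\otimes Q$ to $P'\otimes Q'$, so the divergence does not increase, by the data processing inequality. The other direction is symmetric. For the last claim, take maximal couplings and $\omega=\omega'=\one_{\{x\ne x'\}}$.
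\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
By \eqref{eq:dual}, or by Kantorovich duality if $\eps=0$, the functional $\cC_\eps$ is convex in each marginal. Moreover $\E[\mu_n]=\mu$ and $\E[\mu_N\,|\,\mu_n]=\mu_n$, and likewise for the independent second sample. Applying Jensen's inequality to one marginal at a time gives the first two inequalities in \eqref{eq:chain}. Every coupling of $\mu_N$ and $\nu_N$ has density at most $N$ relative to $\mu_N\otimes\nu_N$, and hence divergence at most $\varphi'(N)$. This gives the third.

The inequality $\cB_n\le\cE_n$ is clear. If $0\le c\le1$, changing one observation changes $\cC_\eps(\mu_n,\nu_n)$ by at most $1/n$, by Lemma~\ref{lem:stable}. The Efron--Stein inequality then bounds the variance by $1/n$; compare \cite[Proposition 3.3]{GNS26}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $m=\lceil10wn\rceil$, and take the corresponding $K$ from the result quoted before the lemma. Suppose that an estimator has worst-case risk below $\Gamma/6$. By Markov's inequality, thresholding it gives a test for \eqref{eq:test} whose error probabilities are both at most $1/3$. To simulate $n$ draws from $\mu^\sigma$ one needs $\mathrm{Bin}(n,w)$ draws from $\sigma$, and this number exceeds $m$ with probability at most $0.1$. We obtain a test based on $m$ draws whose error probabilities sum to at most $2/3+0.2<0.9$, a contradiction.
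\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
In $L^2[0,1]\oplus\R^I$, put $a_i=(\one_{[0,\xi_i]},-(\xi_i-\zeta_i)_+e_i)$ and $b_j=(\one_{[\zeta_j,1]},e_j)$. These vectors have squared norm at most $2$, and $\langle a_i,b_j\rangle=c(i,j)$.

We now use Krivine's tensor construction \cite{Kri79}. Let $\vartheta=2^{-p/2}/16$ and $\gamma_r=\binom{2/p}{r}\vartheta^r$, so that $|\gamma_r|\le2\cdot16^{-r}$. The vectors
\[
\bigoplus_{r\ge1}|\gamma_r|^{1/2}a_i^{\otimes r}\qquad\text{and}\qquad-\bigoplus_{r\ge1}\mathrm{sgn}(\gamma_r)|\gamma_r|^{1/2}b_j^{\otimes r}
\]
have squared norm at most $2/7$ and inner product $1-(1+\vartheta c(i,j))^{2/p}$. Complete each of these $2|I|$ vectors to a unit vector by adding a component in a new orthogonal direction of its own. The resulting vectors $x_i,y_j$ are distinct, span at most $2|I|$ dimensions, and satisfy $|x_i-y_j|^2=2(1+\vartheta c(i,j))^{2/p}$.
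\end{proof}

\subsection{Remaining proofs from Section~\ref{sec:upper}}

We use Rosenthal's inequalities \cite{Ros70} for independent random variables $Z_l$:
\begin{align}
\E\Big(\sum Z_l\Big)^b&\le C_b\Big[\Big(\sum\E Z_l\Big)^b+\sum\E Z_l^b\Big]&&\text{if }Z_l\ge0,\ b\ge1,\label{eq:ros1}\\
\E\Big|\sum Z_l\Big|^b&\le C_b\Big[\Big(\sum\E Z_l^2\Big)^{b/2}+\sum\E|Z_l|^b\Big]&&\text{if }\E Z_l=0,\ b\ge2.\label{eq:ros2}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Set $D:=\cB_{\lceil N/4\rceil}(0)+N^{-1/2}+\eps N^{1/\kappa}$. By Lemma~\ref{lem:bias} we may round $n$ down to a multiple of $N$, which changes it by a factor of at most $2$. So assume that $N$ divides $n$ and that $n\ge M/2$. With $t:=\sqrt{M/n}\le\sqrt2$, we must show $\cB_n(\eps)\le CtD$.

\step{1}{Normalization}
Let $f_0,g_0$ be $c$-conjugate Kantorovich potentials for $(\mu,\nu)$. Replacing $c$ by $c-f_0\oplus g_0$ subtracts a linear functional of the marginals, and so changes no bias. The oscillation of $g_0$ is at most $1$, so afterwards
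\[
0\le c\le2,\qquad\cC_0(\mu,\nu)=0,\qquad\cB_m(0)=\E[\cC_0(\mu_m,\nu_m)].
\]
We also replace $\varphi$ by $x^\alpha/\alpha$, which adds $\eps/\alpha\le D$ to every regularized cost. Now \eqref{eq:chain} gives
\begin{equation}\label{eq:small}
\cC_\eps(\mu,\nu)\le\E[\cC_\eps(\mu_n,\nu_n)]\le2D.
\end{equation}
Let $\rho$ be the optimal density for $(\mu,\nu)$, and write $\rho_{ij}=\rho(X_i,Y_j)$ and $c_{ij}=c(X_i,Y_j)$. By Lemma~\ref{lem:bounded} and \eqref{eq:small},
\begin{equation}\label{eq:rho}
\rho\le CM,\qquad\eps\int\rho^\alpha\,d(\mu\otimes\nu)\le CD.
\end{equation}

By Lemmas~\ref{lem:dual} and~\ref{lem:bounded}, $\cC_\eps(\mu_n,\nu_n)$ is the maximum of the concave function
\begin{equation}\label{eq:empdual}
\frac1n\sum_{i=1}^n(f_i+g_i)-\frac\eps{n^2}\sum_{i,j=1}^n\psi\Big(\frac{f_i+g_j-c_{ij}}\eps\Big)
\end{equation}
on $\R^{2n}$, and the maximum is attained in $[-5,5]^{2n}$. Let $(f,g)$ be the maximizer of least Euclidean norm in this cube. This choice is measurable and commutes with permutations of either sample.

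The matrix $\hat\rho_{ij}:=((f_i+g_j-c_{ij})/\eps)_+^\kappa$ has all row and column means equal to one. Therefore
\[
\Sigma:=\frac1n\sum_{i}(f_i+g_i)=\frac1{n^2}\sum_{i,j}\big(c_{ij}\hat\rho_{ij}+\eps\hat\rho_{ij}^\alpha\big),\qquad
\cC_\eps(\mu_n,\nu_n)=\frac1{n^2}\sum_{i,j}\Big(c_{ij}\hat\rho_{ij}+\frac\eps\alpha\hat\rho_{ij}^\alpha\Big).
\]
By \eqref{eq:small} and permutation invariance,
\begin{equation}\label{eq:hat}
0\le\E\Sigma\le CD,\qquad\eps\,\E\hat\rho_{ij}^\alpha\le CD\quad\text{for all }i,j.
\end{equation}

\step{2}{The marginal defects}
Split $\{1,\dots,n\}$ into consecutive blocks of length $N$, and write $i\nsim j$ if $i$ and $j$ lie in different blocks. Define
\[
u_i:=\frac1n\sum_{j\nsim i}(1-\rho_{ij}),\qquad v_j:=\frac1n\sum_{i\nsim j}(1-\rho_{ij}).
\]
In \eqref{eq:empdual}, use $\psi(y)\ge\rho_{ij}y-\rho_{ij}^\alpha/\alpha$ if $i\nsim j$, and $\psi\ge0$ otherwise. This gives
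\[
\cC_\eps(\mu_n,\nu_n)\le\frac1{n^2}\sum_{i\nsim j}\Big(c_{ij}\rho_{ij}+\frac\eps\alpha\rho_{ij}^\alpha\Big)+\frac Nn\Sigma+\frac1n\sum_{i=1}^n(f_iu_i+g_iv_i).
\]
The first term has expectation at most $\cC_\eps(\mu,\nu)$. In the second, $N/n\le t^2\le\sqrt2\,t$. All blocks contribute equally to the expectation of the third. Hence
\begin{equation}\label{eq:block}
\cB_n(\eps)\le CtD+\E\Big[\frac1N\sum_{i\le N}(f_iu_i+g_iv_i)\Big].
\end{equation}

\step{3}{Passing to unregularized potentials}
For $a,b\in\R^N$, define
\[
\Lambda(a,b):=\max\Big\{\frac1N\sum_{i\le N}(a_if_i'+b_ig_i'):\ f',g'\in[-5,5]^N,\ f_i'+g_j'\le c_{ij}\text{ for }i,j\le N\Big\}.
\]
For $j\le N$, put $z_j:=\max_{i\le N}(f_i+g_j-c_{ij})_+\in[0,10]$. Then $g_j-z_j=g_j\wedge\min_{i\le N}(c_{ij}-f_i)$, so $(f_i,g_i-z_i)_{i\le N}$ is feasible for $\Lambda$. Also $z_j=\eps\max_{i\le N}\hat\rho_{ij}^{\alpha-1}$. By Jensen's inequality and \eqref{eq:hat},
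\[
\E z_j\le\eps\Big(\frac{CND}\eps\Big)^{\frac{\alpha-1}\alpha}\le C\big(\eps N^{1/\kappa}\big)^{\frac1\alpha}D^{\frac{\alpha-1}\alpha}\le CD.
\]
From now on $u,v\in\R^N$ denote the defects in the first block. Feasibility yields
\[
\frac1N\sum_{i\le N}(f_iu_i+g_iv_i)\le t\Lambda\Big(1+\frac ut,1+\frac vt\Big)-\frac tN\sum_{i\le N}(f_i+g_i)+\frac1N\sum_{j\le N}z_j(t+v_j).
\]
The middle term has expectation $-t\,\E\Sigma\le0$, and $z_j(t+v_j)\le2tz_j+10(|v_j|-t)_+$. Thus \eqref{eq:block} becomes
\begin{equation}\label{eq:G}
\cB_n(\eps)\le CtD+t\,\E\,G\Big(\frac ut,\frac vt\Big),\qquad G(a,b):=\Lambda(1+a,1+b)+\frac{10}N\sum_{j\le N}(|b_j|-1)_+.
\end{equation}
The function $G$ is convex and $15/N$-Lipschitz for the $\ell^1$-norm. It depends on the samples only through $\mathcal G:=\sigma(X_i,Y_i:i\le N)$.

\step{4}{Comparison with independent signs}
Given $\mathcal G$, the vector $(u,v)$ is a sum of independent centered vectors, one for each $X_l$ and each $Y_l$ with $l>N$. By symmetrization, $\E G$ does not decrease if we replace $u_i$ and $v_j$ by
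\[
\frac2n\sum_{l>N}\chi_l'\rho_{il}\qquad\text{and}\qquad\frac2n\sum_{l>N}\chi_l\rho_{lj},
\]
where $\chi_l,\chi_l'$ are independent uniform signs.

Next we move each summand onto a single random coordinate, as in Maurey's empirical method. For $l>N$ put $r_l:=\sum_{j\le N}\rho_{lj}$. Given the samples, and independently of the signs, draw independent indices $J_l\in\{1,\dots,N\}$ that equal $j$ with probability $\rho_{lj}/r_l$. If $r_l=0$, draw $J_l$ uniformly. Set
\[
W_j:=\frac2{nt}\sum_{l>N}\chi_lr_l\one_{\{J_l=j\}},
\]
and construct $U\in\R^N$ in the same way from the numbers $\rho_{il}$ and the signs $\chi'_l$. Averaging $r_l\one_{\{J_l=j\}}$ over $J_l$ gives $\rho_{lj}$. So Jensen's inequality shows that $\E G(u/t,v/t)\le\E G(U,W)$.

Condition on the samples and on all the indices. The $2N$ coordinates of $(U,W)$ then involve disjoint sets of signs, so they are independent and symmetric. Project each coordinate onto $[-1,1]$. The projected coordinates are independent and centered, and a centered variable in $[-1,1]$ is dominated in convex order by a uniform sign. Fix the integer $b:=\lceil1/\kappa\rceil$. The projection moves a number $x$ by $(|x|-1)_+\le x^{2b}$, so
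\begin{equation}\label{eq:signs}
\E G(U,W)\le\E\Lambda(1+\eta,1+\eta')+15\big(\E U_1^{2b}+\E W_1^{2b}\big),
\end{equation}
where $\eta,\eta'\in\{-1,1\}^N$ consist of independent uniform signs, independent of the samples.

\step{5}{The moments}
Let $a\ge1/\kappa$. From \eqref{eq:rho}, $M^{-1/\kappa}=\eps$ and $N\le M$ we obtain
\[
\int\rho^{a+1}\,d(\mu\otimes\nu)\le(CM)^{a-1/\kappa}\,\frac{CD}\eps\le C_aDM^a,\qquad N^a\le\Big(\frac NM\Big)^{1/\kappa}M^a\le DM^a.
\]
Given $X_l$, the terms of $r_l$ are independent with mean one. Hence \eqref{eq:ros1} gives $\E r_l^{a+1}\le C_aNDM^a$. By symmetry in $j$, the variable $Z_l:=r_l\one_{\{J_l=1\}}$ satisfies
\[
\E Z_l^{a+1}=N^{-1}\E r_l^{a+1}\le C_aDM^a.
\]
Given $\mathcal G$, the $Z_l$ are i.i.d.\ with mean one. Jensen's inequality for the conditional law weighted by $Z_l$ shows that $\E[Z_l^2|\mathcal G]^b\le\E[Z_l^{b+1}|\mathcal G]$. We apply \eqref{eq:ros2} given $\mathcal G$, and then the last display with $a=b$ and $a=2b-1$. This yields
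\[
\E\Big(\sum_{l>N}\chi_lZ_l\Big)^{2b}\le CD\big(n^bM^b+nM^{2b-1}\big)\le CD(nM)^b.
\]
Since $nt=\sqrt{nM}$, we conclude that $\E W_1^{2b}\le CD$. The same argument applies to $U_1$.

\step{6}{Random half-samples}
Let $S=\{i:\eta_i=1\}$, $S'=\{j:\eta_j'=1\}$ and $m=|S|\wedge|S'|$. Match the $X_i$ indexed by the first $m$ elements of $S$ optimally with the $Y_j$ indexed by the first $m$ elements of $S'$. In the definition of $\Lambda$, use the constraint on the matched pairs and the bound $5$ on the other indices. Then
\[
\E\big[\Lambda(1+\eta,1+\eta')\,\big|\,\eta,\eta'\big]\le\frac{2m}N\cB_m(0)+\frac{10}N\big||S|-|S'|\big|,
\]
where the first term is zero if $m=0$. The second term has expectation at most $10N^{-1/2}$. If $m\ge N/4$, then $\cB_m(0)\le\cB_{\lceil N/4\rceil}(0)$ by Lemma~\ref{lem:bias}. The event $m<N/4$ has probability at most $8/N$ by Chebyshev's inequality, and on it the first term is at most $1$. So $\E\Lambda(1+\eta,1+\eta')\le CD$.

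Inserting Steps 5 and 6 into \eqref{eq:signs} and \eqref{eq:G} gives $\cB_n(\eps)\le CtD$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Put $N=n\wedge\lfloor\Delta_\eps^{-s}\rfloor$. Then \eqref{eq:up1} follows from \eqref{eq:crude}, \eqref{eq:Delta} and Lemma~\ref{lem:bias}.

Let $\alpha>1$ and $M=\eps^{-\kappa}=\Delta_\eps^{-s-\kappa}$. If $n\ge M$, then $N=\lfloor\Delta_\eps^{-s}\rfloor\le M$, and Proposition~\ref{prop:key} gives $\cB_n(\eps)\le CA\Delta_\eps\sqrt{M/n}$. Since $\Delta_\eps\sqrt M\ge1$, Lemma~\ref{lem:bias} yields \eqref{eq:up2}. For \eqref{eq:up3}, note that $\Delta_\eps\le R(n)$ if $n\le M$, and that $\Delta_\eps\sqrt{M/n}\le R(n)$ if $n\ge M$.

Let $\alpha=1$. If $\eps\le24/\log n$, then $\Delta_\eps\lesssim R(n)$, and \eqref{eq:up3} follows from \eqref{eq:up1}. Otherwise Lemmas~\ref{lem:bias} and~\ref{lem:RS} give $\cE_n(\eps)\le18n^{-1/4}\lesssim R(n)$.
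\end{proof}

\subsection{Remaining proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:finite-zero}]
Write $(\mu,\nu)=(\lambda^\sigma,\lambda)$ and $J=I_1\cup\dots\cup I_\ell$. Matching each label in $J$ with itself, $H$ with $*$, and $*$ with $H$ shows that $\cC_0(\mu,\nu)=0$.

For the empirical measures, let $\gamma$ be the restriction of $\mu_m\wedge\nu_m$ to $J$, and leave $\gamma$ in place at no cost. Couple $\mu_m-\gamma$ and $\nu_m-\gamma$ monotonically in $\xi$ and $\zeta$. Since $c(i,j)\le|\xi_i-\zeta_j|$,
\[
\cC_0(\mu_m,\nu_m)\le\int_0^1\big|(\mu_m-\gamma)(\xi>u)-(\nu_m-\gamma)(\zeta>u)\big|\,du.
\]
Because $\mu(H)=\nu(*)$, for $(a-1)/\ell<u<a/\ell$ the expression inside the absolute value equals
\[
(\mu_m-\mu)(\xi>u)-(\nu_m-\nu)(\zeta>u)+(\lambda-\gamma)(I_a).
\]
Each of the first two terms has mean absolute value at most $1/(2\sqrt m)$. For $i\in J$ we have $|\lambda(i)-\gamma(i)|\le|\lambda(i)-\mu_m(i)|+|\lambda(i)-\nu_m(i)|$. By the Cauchy--Schwarz inequality, $\sum_{i\in J}\E|\lambda(i)-\gamma(i)|\le4(1\wedge\sqrt{|J|/m})$. Finally, $|J|\le13\ell^s$ and $s\ge2$, so
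\[
\cE_m(0)\le m^{-1/2}+\frac4\ell\Big(\frac{13\ell^s}m\Big)^{1/s}\le16m^{-1/s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite-dual}]
Write $I_0=I_{\ell+1}=\{*\}$.

\step{1}{A plan}
Let $\pi\in\Pi(\lambda,\lambda)$ put mass $w$ uniformly on each of the following sets: the diagonal of $H\times H$; the diagonal of $I_a\times I_a$, for $1\le a\le\ell$; and $I_{b-1}\times I_b$, for $1\le b\le\ell+1$. The cost vanishes on all these sets. On them, the density $\rho=d\pi/d(\lambda\otimes\lambda)$ equals, respectively,
\[
K/w,\qquad K_0(\ell+1)/2,\qquad\text{and}\qquad(\ell+1)/2\ \text{ or }\ \ell+1.
\]
Denote the corresponding values of $\eps\varphi'(\rho)$ by $\tau_H$, $\tau$ and $\tau_b$. The condition on $K$ says that $\tau_H\le1/16$.

The sequence $\ell\varphi'(K_0(\ell+1)/2)$ increases to infinity with $\ell$, and the ratio of consecutive terms tends to one. Its order is $\ell^{1+s/\kappa}$ if $\alpha>1$ and $\ell\log\ell$ if $\alpha=1$. For small $\eps$ we can thus choose $\ell$ with $1/\ell\asymp w\asymp\Delta_\eps$ and
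\begin{equation}\label{eq:tau}
\frac1{2\ell}\le\tau\le\frac1\ell,\qquad0\le\tau_b\le\frac\tau2.
\end{equation}
The last inequality holds for $\alpha>1$ because $K_0$ is large, and for $\alpha=1$ because $K_0\ge2e(\ell+1)$.

\step{2}{A cube of potentials}
Define $f_0=0$, $f_a=f_{a-1}+\tau-\tau_a$ for $1\le a\le\ell$, and $g_b=\tau_b-f_{b-1}$ for $1\le b\le\ell+1$. By \eqref{eq:tau}, the increments of $(f_a)$ lie in $[\tau/2,\tau]$. For $S\subseteq H$, let $f^S=f_a$ on $I_a$ for $0\le a\le\ell$, let $g^S=g_b$ on $I_b$ for $1\le b\le\ell+1$, and let
\[
f^S=\tau_H+\tfrac1{16}\one_S,\qquad g^S=-\tfrac1{16}\one_S\qquad\text{on }H.
\]
We claim that
\begin{equation}\label{eq:slack}
f^S\oplus g^S=\eps\varphi'(\rho)\ \text{ on }\{\rho>0\},\qquad f^S\oplus g^S\le c\ \text{ on }\{\rho=0\}.
\end{equation}
The equality holds by construction. For the inequality there are five cases.
\begin{itemize}
\item On $I_a\times I_b$ with $a<b-1$, we have $f_a+g_b=f_a-f_{b-1}+\tau_b\le0$.
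\item On $I_a\times I_b$ with $a\ge b$, off the diagonal, $f_a+g_b=f_a-f_b+\tau\le(a-b+1)/\ell=c$.
\item On $I_a\times H$, the sum is at most $f_a\le a/\ell=c$.
\item On $H\times I_b$, we have $f^S\le1/8\le(\ell-1)\tau/2\le f_\ell-\tau/2$. Moreover $f_\ell+g_b-\tau/2\le(\ell-b+1)/\ell=c$, by the second case if $b\le\ell$ and by \eqref{eq:tau} if $b=\ell+1$.
\item On $H\times H$, off the diagonal, the sum is at most $1/8$, while $c=1$.
\end{itemize}

\step{3}{Duality}
We have $\psi(\varphi'(x))=x\varphi'(x)-\varphi(x)$ for $x>0$, and $\psi(y)\le-\varphi(0)+\one_{\{\alpha=1\}}$ for $y\le0$. So \eqref{eq:slack} implies that, for every $S$,
\[
\eps\psi\Big(\frac{f^S\oplus g^S-c}\eps\Big)\le\rho\,(f^\emptyset\oplus g^\emptyset)-\eps\varphi(\rho)+\eps\one_{\{\alpha=1\}}\quad\text{on }I\times I.
\]
Set $F:=(1-\rho)(f^\emptyset\oplus g^\emptyset)+\eps\varphi(\rho)$. Inserting $(f^S,g^S)$ with $S=\{i\in H:P(i)>Q(i)\}$ into \eqref{eq:dual} gives \eqref{eq:finite-dual}. By symmetry, $\lambda(F(i,\cdot))$ is the same for all $i\in H$. Therefore
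\[
\int F\,d(\lambda^\sigma\otimes\lambda)=\int F\,d(\lambda\otimes\lambda)=\eps D_\varphi(\pi|\lambda\otimes\lambda)\ge\cC_\eps(\lambda,\lambda).\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha>1$, \eqref{eq:slack} shows that $\pi$ is optimal. With the largest admissible $K$ we have $\|\rho\|_{L^2}^2\ge K\asymp\Delta_\eps\eps^{-\kappa}$. A bound of the form $C\|\rho\|_{L^2}/\sqrt n$, as in \cite{Str23,HW25,GNS26}, therefore exceeds \eqref{eq:up2} by a factor of order at least $\Delta_\eps^{-1/2}$. So Proposition~\ref{prop:key} cannot be replaced by a better estimate of the density.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Integer points on the boundary of the rectangle are at distance $1$ if they are consecutive, and at distance at least $\sqrt2$ otherwise.

In case (a), we have $|u\pm e_1/2|=1$ for $u\in S_2$. So $|x-y|=1$ on all free links. On a rigid link, $c(x,x'+e_1)=(1+|x-x'|^2)^{p/2}-1\asymp|x-x'|^2$. Two non-adjacent sets of different parity on the bottom side are at least three steps apart, so their first coordinates differ by at least $3/2$. The spheres and circles are at distance at least $3/2$ from the vertical sides, and at least $2-\sqrt3/2>1$ from the top side. This covers all remaining pairs.

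In case (b), distances lie in $[0.95,1.05]$ on free links. On rigid links they lie in $[0,0.1]$, where $h(t)=t$. Sets of different parity that sit at equal or consecutive integer points form a link. All other pairs of different parity are at distance at least $\sqrt2-0.1>1.3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle-zero}]
We use only the links with even index. They pair up all the sets and do not include link $1$. Product couplings on the free ones and translations on the rigid ones show that the population cost is zero.

Condition on the numbers $n_i$ of sample points in the sets $V_i$, counting the first sample for odd $i$ and the second for even $i$. On each even link $i$, match the first $m=n_i\wedge n_{i+1}$ points of either side. This costs nothing on a free link. On a rigid link, the two sides are independent uniform samples on translates of a circle, and $c(x,x'+e)\lesssim|x-x'|$. Matching them in angular order has total cost at most $Cm$ times the $L^1$-distance between the two empirical distribution functions of the angle. Its expectation is at most $C\sqrt m\le C\sqrt n$.

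Each $n_i$ has law $\mathrm{Bin}(n,1/L)$, so the expected number of unmatched points is at most $C\sqrt n$. Match these arbitrarily, and divide the total cost by $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle-primal}]
Consider a rigid link whose sets have dimension $j\in\{1,k\}$ and carry a distribution and its translate. Partition the first set into at most $C\eps^{-j/q}$ cells of diameter at most $\eps^{1/q}$. Choose a cell according to its mass, and draw the two coordinates independently from that cell and from its translate. This coupling has transport cost at most $C\eps$. Its mutual information is at most the logarithm of the number of cells, so its regularized cost is at most $j\tau+C\eps$. On a free link, the product coupling has regularized cost zero.

Now average these couplings over the odd links, or over the even links. The mutual information of the average equals $\log L$ plus the average of the mutual informations. The odd links give a plan for $(\mu^{\sigma_0},\nu^{\sigma_0})$ with regularized cost at most $k\tau/L+C\eps$, for any $\sigma_0$. The even links give a plan for $(\mu^{\sigma_1},\nu^{\sigma_1'})$ with regularized cost at most $\ell\tau/L+C\eps$, for any $\sigma_1,\sigma_1'$.

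With $\theta=\TV(\sigma,\sigma')$, write $\sigma=(1-\theta)\sigma_0+\theta\sigma_1$ and $\sigma'=(1-\theta)\sigma_0+\theta\sigma_1'$, and mix the two plans with weights $1-\theta$ and $\theta$. By the chain rule, the mutual information of the mixture exceeds the weighted average by at most $\log2$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle-dual}]
Put $a_2=0$. For $i=2,\dots,2L$, define $a_{i+1}$ by requiring that $a_i+a_{i+1}$ equal $\tau$ if link $i$ is rigid and $0$ if it is free. Set $a_1:=a_{2L+1}$. Then $|a_i|\le\ell\tau$. Summing over the even links gives $\sum_{i=1}^{2L}a_i=\ell\tau$, and summing over the odd links then gives $a_1=\ell\tau$.

Let $f_0$ on $\Omega$ and $g_0$ on $\Omega'$ take the value $a_i$ on $V_i$, for odd and even $i$ respectively. Set
\[
f=f_0-\ell\tau\one_{V_1\setminus S},\qquad g=g_0-\ell\tau\one_{V_2\setminus T}.
\]
On link $1$ we have $f\oplus g\le\ell\tau\one_{S\times T}\le c$. On free links, $f\oplus g\le0=c$. On non-adjacent sets, $f\oplus g\le2\ell\tau\le c$ for small $\eps$, by Lemma~\ref{lem:geometry}. On the even rigid links, $f\oplus g=\tau$.

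Hence $\psi((f\oplus g-c)/\eps)\le\Psi$, where $\Psi:=e^{(\tau-c)/\eps}$ on the even rigid links and $\Psi:=1$ elsewhere. By \eqref{eq:dual}, the bound \eqref{eq:cycle-dual} holds with $F:=f_0\oplus g_0-\eps\Psi$, which does not depend on $S$ or $T$. The sets of an even rigid link $i$ are circles, so
\[
\int e^{(\tau-c)/\eps}\,d(\lambda_i\otimes\lambda_{i+1})\le C\eps^{-1/q}\int_0^\infty e^{-r^q/(C\eps)}\,dr\le C.
\]
Finally $\mu^\sigma(f_0)+\nu^{\sigma'}(g_0)=\ell\tau/L$, which gives the stated bound on the integral of $F$.
\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:tails}}\label{sec:tails}

Let $r=(C_1\log n)^{1/a}$, $T(x)=x\one_{\{|x|\le r\}}$ and $\omega(x)=2^pC_p|x|^p\one_{\{|x|>r\}}$. If $C_1\ge1$ is large enough, the tail assumption and the Cauchy--Schwarz inequality give $\mu(\omega)+\nu(\omega)\le C/n$. The growth bound on $c$ gives
\[
|c(x,y)-c(T(x),T(y))|\le\omega(x)+\omega(y).
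\]
Let $\cE_m'(\eps)$ be the error for the images of $\mu$ and $\nu$ under $T$. Their empirical measures are the images of $\mu_m$ and $\nu_m$. Applying Lemma~\ref{lem:stable} to the population measures and to the empirical measures, we find
\[
|\cE_m(\eps)-\cE_m'(\eps)|\le2\big(\mu(\omega)+\nu(\omega)\big)\le C/n\qquad\text{for all }m\ge1\text{ and }\eps\ge0.
\]
In particular, $\cE_m'(0)\le(A+C)m^{-1/s}$ for all $m\le n$.

On the truncated supports, $c\le B:=1\vee C_p(2r)^p$. We apply \eqref{eq:up3} to the cost $c/B$ and the parameter $\eps/B$. This gives $\cE_n'(\eps)\le CBn^{-1/(s+\kappa)}$ for all $\eps\in(0,1]$. Since $B\lesssim(\log n)^{p/a}$, the corollary follows.\qed

\end{document}
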